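\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\GNN}{\Gamma_{\mathrm{NN}}}
\newcommand{\FNN}{\mathcal{F}_{\mathrm{NN}}}
\newcommand{\Egen}{\mathcal{E}_{\mathrm{gen}}(\GNN)}
\newcommand{\Enp}{\mathcal{E}_{\mathrm{noise,proj}}}

\title{Fitting the Sample Suffices:\\ A Short Proof of the Generalization Bounds for Deep Operator Learning}
\author{Claude}
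\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Wang and Yang bounded the generalization error of ReLU networks trained to learn a Lipschitz operator between Banach spaces, both for sparse networks and for fully connected networks of arbitrary shape. This paper gives a short proof of both estimates, in which the only quoted result is Kirszbraun's extension theorem. The trained network is compared with a network chosen after the sample is drawn, which has to be accurate at only finitely many points. On a finite set, two ReLUs implement a conditional statement exactly, so the fully connected comparison network is a five-step program. The test error is then controlled by a direct count of sign patterns. No approximation theorem for networks, covering number or pseudo-dimension bound is invoked. Along the way we correct several conditions in the published statements.
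\end{abstract}

\section{Introduction}
\label{sec:intro}

Operator learning seeks to recover a map between function spaces, such as the solution map of a partial differential equation (PDE), from samples. A common method encodes inputs and outputs as vectors, fits a deep neural network (DNN) between the vectors by least squares, and decodes the result. Liu, Yang, Chen, Zhao and Liao~\cite{liu} proved a priori error estimates for this method in Hilbert spaces. Chen, Wang and Yang~\cite{cwy} extended them to Banach spaces. Their main result, Theorems~1 and~2 of~\cite{cwy}, gives the rate $n^{-2/(2+d_\Xcal)}$ for $n$ samples and encoding dimension $d_\Xcal$, up to logarithms, noise and projection errors. Their other three theorems are variants of Theorem~2 for structured problems.

The proofs in~\cite{cwy} assemble several substantial results. On the approximation side, they quote the uniform approximation theorems of Yarotsky~\cite{yar17} and of Shen, Yang and Zhang~\cite{syz}. The latter has to treat separately the thin region in which a continuous network passes from one grid cell to the next. On the statistical side, they quote covering number lemmas from~\cite{liu}, with different lemmas for the two architectures. They also quote a bound on covering numbers by pseudo-dimension~\cite{ab}, and a bound on the pseudo-dimension of networks~\cite{bhlm}, which rests in turn on Warren's theorem~\cite{warren}. Later work on scalar regression~\cite{ob,nl} obtains sharper logarithms for networks with bounded weights, again from uniform approximation and covering numbers. Least squares, however, sees a network only through its values on the sample. This suggests a question:

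\textit{How much of this machinery is needed if the comparison network is chosen after the sample?}

Very little of it is needed, and what remains can be proved in a few pages. The individual devices below are known. Bit extraction and the layer-by-layer count of activation patterns are due to Bartlett, Maiorov and Meir~\cite{bmm}. Storing the increments of a Lipschitz function as bits of the weights is due to Yarotsky~\cite{yar18}, and our enumeration of the grid cells follows~\cite{syz}. Constructions valid only on a finite set are standard in the study of memorization~\cite{vys,yy}. McShane's formula~\cite{mcshane} was realized as a network in~\cite{bjk}; see also~\cite{hgk}. Symmetrization and the reduction to level sets go back to Vapnik and Chervonenkis~\cite{vapnik}. Our Lemma~\ref{lem:signs} is a weak form of Warren's theorem, proved with a perturbation familiar from real algebraic geometry~\cite{bpr} and a dimension count in the spirit of~\cite{rbg}.

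\subsection{Our contributions}

The aim of this paper is a complete and elementary proof of the main result of~\cite{cwy}.
\begin{itemize}[label=$\circ$]
\item We reduce the problem to fitting a Lipschitz function on a finite set (Lemma~\ref{lem:reduction}). There is then no transition region between cells. One two-neuron gadget supplies rounding, table lookup and bit extraction, for every ratio of width to depth (Lemma~\ref{lem:fit}).
\item One counting argument handles both architectures (Lemma~\ref{lem:test}). It ignores the size of the weights. It also yields the single factor $\ln n$ stated in \cite[Theorem~2]{cwy}, whereas the covering estimate used there is a product of two logarithms.
\item The same lemmas give rates governed by the intrinsic dimension for manifold data and for operators of low complexity (Theorem~\ref{thm:structure}).
\end{itemize}

\subsection{Organization}
Section~\ref{sec:setup} contains the setting and the theorems. Section~\ref{sec:examples} shows by examples why some conditions printed in~\cite{cwy} must be amended. Section~\ref{sec:discussion} discusses limitations. The proofs are in Appendix~\ref{sec:appendix}.

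\section{Problem setup and main results}
\label{sec:setup}

{\bf Notations.} We abbreviate the encoding dimensions as $d=d_\Xcal$ and $m=d_\Ycal$. The ReLU is $t_+=\max\{t,0\}$, and $\one[\cdot]$ is an indicator. Finite-dimensional spaces carry the Euclidean norm unless stated otherwise. We write $A\lesssim A'$ for $A\le CA'$, and $A\asymp A'$ when both $A\lesssim A'$ and $A'\lesssim A$. The constant $C$ may depend on $d$, on $R_\Xcal$, on the Lipschitz constants of the encoders and decoders, and on constants fixed in the hypotheses. It never depends on $n$, $m$, $\sigma$ or $L_\Phi$. Throughout, $n\ge2$.

\subsection{Operator learning and loss functions}

Let $\Phi:\Xcal\to\Ycal$ be an operator between Banach spaces, and let $\gamma$ be a probability measure on $\Xcal$. The encoders and decoders
\[
E_\Xcal:\Xcal\to\Rbb^d,\qquad D_\Xcal:\Rbb^d\to\Xcal,\qquad E_\Ycal:\Ycal\to\Rbb^m,\qquad D_\Ycal:\Rbb^m\to\Ycal
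\]
are either fixed or built from a data set $\Scal_1$. Put $\Pi_\Xcal=D_\Xcal\circ E_\Xcal$ and $\Pi_\Ycal=D_\Ycal\circ E_\Ycal$. A second data set $\Scal_2$ consists of $n$ pairs $(u_i,v_i)$ with $v_i=\Phi(u_i)+\varepsilon_i$, where the $u_i$ are i.i.d.\ with law $\gamma$ and independent of $\Scal_1$. We write $\Scal=(\Scal_1,\Scal_2)$. The trained network is any measurable choice of
\begin{equation}\label{eq:erm}
\GNN\in\operatorname*{argmin}_{\Gamma\in\FNN}\ \frac1n\sum_{i=1}^n\|\Gamma(E_\Xcal u_i)-E_\Ycal v_i\|_2^2 .
\end{equation}

A scalar network with $L$ layers and width $p$ is a composition of $L$ affine maps, leading from $\Rbb^d$ to $\Rbb$, with a coordinatewise ReLU between consecutive maps and with intermediate dimensions at most $p$. Its parameters are the weights and biases of these maps. The two architectures of~\cite{cwy} are as follows.
\begin{itemize}[label=$\circ$]
\item $\FNN(m,L,p,M)$ consists of all $\Gamma=(f_1,\dots,f_m)$ in which each $f_k$ is such a network and $|f_k|\le M$ everywhere.
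\item $\FNN(m,L,p,K,\kappa,M)$ is the subclass in which each $f_k$ has at most $K$ nonzero parameters, all at most $\kappa$ in absolute value.
\end{itemize}

\begin{assumption}[Compact support]\label{as:support}
The measure $\gamma$ is supported on a compact set $\Omega_\Xcal$, on which $\|u\|_\Xcal\le R_\Xcal$.
\end{assumption}

\begin{assumption}[Lipschitz operator]\label{as:lip}
On $\Omega_\Xcal$, the operator $\Phi$ is $L_\Phi$-Lipschitz and $\|\Phi(u)\|_\Ycal\le R_\Ycal\coloneqq L_\Phi R_\Xcal$.
\end{assumption}

\begin{assumption}[Lipschitz encoders and decoders]\label{as:codec}
The maps $E_\Xcal,D_\Xcal,E_\Ycal,D_\Ycal$ send $0$ to $0$ and are Lipschitz, with deterministic constants $L_{E_\Xcal},L_{D_\Xcal},L_{E_\Ycal},L_{D_\Ycal}$.
\end{assumption}

\begin{assumption}[Noise]\label{as:noise}
For all $i$, $\|\varepsilon_i\|_\Ycal\le\sigma$.
\end{assumption}

\begin{remark}
These are the assumptions of~\cite{cwy}, except that the noise need not be centered or independent of the inputs. The bound by $R_\Ycal$ is asserted in \cite[Remark~1]{cwy} and used throughout that paper. We list it as an assumption because it does not follow from Lipschitz continuity, as a large constant operator shows.
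\end{remark}

\subsection{Main results}

Following~\cite{cwy}, define
\begin{align*}
\Egen&=\Ebb_\Scal\Ebb_{u\sim\gamma}\|D_\Ycal\circ\GNN\circ E_\Xcal(u)-\Phi(u)\|_\Ycal^2,\\
\Enp&=L_\Phi^2\,\Ebb_\Scal\Ebb_{u\sim\gamma}\|\Pi_\Xcal u-u\|_\Xcal^2+\Ebb_\Scal\Ebb_{u\sim\gamma}\|\Pi_\Ycal\Phi(u)-\Phi(u)\|_\Ycal^2+\sigma^2+n^{-1}.
\end{align*}
We also put $R=L_{E_\Ycal}R_\Ycal$. Thus $R\asymp L_\Phi$, and $\|E_\Ycal\Phi(u)\|_2\le R$ on $\Omega_\Xcal$.

\begin{theorem}\label{thm:sparse}
Let Assumptions~\ref{as:support}--\ref{as:noise} hold and let $n\ge2m$. In~\eqref{eq:erm}, take the class $\FNN(m,L,p,K,\kappa,M)$ with $\sqrt m\,R\le M\lesssim\sqrt m\,R$ and
\[
L\asymp\ln\frac nm,\qquad p\asymp m^{\frac{2-d}{2+d}}n^{\frac d{2+d}},\qquad K\asymp pL,\qquad \kappa\gtrsim\max\{1,M\},
\]
where the constants in these four lower bounds are sufficiently large. Then
\[
\Egen\lesssim L_\Phi^2\,m^{\frac{6+d}{2+d}}n^{-\frac2{2+d}}\,\ln^2\Big(\frac nm\Big)\ln n+\Enp .
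\]
For $n\ge m^2$, the logarithmic factor is at most $2\ln^3(n/m)$.
\end{theorem}

\begin{theorem}\label{thm:dense}
Let Assumptions~\ref{as:support}--\ref{as:noise} hold. In~\eqref{eq:erm}, take the class $\FNN(m,L,p,M)$ with any $L\ge8$, $p\ge20d$ and $M\ge R$. Then
\begin{equation}\label{eq:allsizes}
\Egen\lesssim mL_\Phi^2\,(Lp)^{-4/d}+mM^2\,\frac{(Lp)^2\ln n}{n}+\Enp .
\end{equation}
In particular, if $Lp\asymp m^{\frac{4-d}{4+2d}}n^{\frac d{4+2d}}$ and $M\lesssim\sqrt m\,R$, then
\begin{equation}\label{eq:rate}
\Egen\lesssim L_\Phi^2\,m^{\frac{8+d}{2+d}}n^{-\frac2{2+d}}\ln n+\Enp .
\end{equation}
\end{theorem}

\begin{remark}\label{rem:compare}
These are Theorems~1 and~2 of~\cite{cwy}, with the same network sizes and the same powers of $n$ and $d_\Ycal$. The statements differ in the following respects.
\begin{enumerate}[label=(\roman*)]
\item In~\cite{cwy}, the network size and $M$ are bounded only from below. Read literally, those statements are false (Section~\ref{sec:upper}). The proofs there take these quantities to be of the indicated order, as we do. No upper bound on $\kappa$ is needed here. The rounding up of the prescribed $Lp$ in~\cite{cwy} does not change its order when $n\ge m$.
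\item Some lower bounds on $L$, $p$ and $\kappa$ separately are unavoidable (Section~\ref{sec:lower}). Those of Theorem~\ref{thm:dense} are weaker than the ones implicit in~\cite{cwy}, whose approximating network has depth at least $26+2d$ and width at least $3^{d+3}d$. Our condition on $\kappa$ follows from the printed $\kappa=\Omega(M^2)$ when $L_\Phi\ge1$.
\item Our factor $L_\Phi^2$ replaces $1+L_\Phi^{2-d}$ in the first theorem, which cannot hold for large $L_\Phi$ (Section~\ref{sec:lipconst}). In the second theorem it improves on $L_\Phi^2\log L_\Phi$, where the logarithm has to be read as at least $1$.
\item The logarithmic factor printed in the first theorem is $\ln^3(n/m)+\ln^2n$. We obtain it for $n\ge m^2$. This is the range covered by the argument of~\cite{cwy}, which needs the accuracy $(m^2/n)^{1/(2+d)}$ to be below $1$.
\end{enumerate}
\end{remark}

\subsubsection*{Estimates for structured data and operators}

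The exponent $d$ can be replaced by an intrinsic dimension $d_0$ in two situations.

\begin{assumption}[Low dimension]\label{as:manifold}
The set $E_\Xcal(\Omega_\Xcal)$ lies in a fixed compact $C^1$ submanifold $\Mcal\subset\Rbb^d$ of dimension $d_0$.
\end{assumption}

\begin{assumption}[Low complexity]\label{as:complexity}
On $\Omega_\Xcal$, each coordinate of $E_\Ycal\circ\Phi$ has the form $G^k\circ\dots\circ G^1\circ E_\Xcal$. Each block $G^i$ has at most $\ell$ output coordinates. Each of these has the form $g(V^\top x)$, where $V$ has $d_0$ columns and operator norm at most $1$, and $g:\Rbb^{d_0}\to[-A,A]$ is $\mu$-Lipschitz.
\end{assumption}

\begin{theorem}\label{thm:structure}
Let Assumptions~\ref{as:support}--\ref{as:noise} hold, together with Assumption~\ref{as:manifold} or Assumption~\ref{as:complexity}. Put $L_*=L_\Phi$ in the first case and $L_*=\mu+\dots+\mu^k$ in the second. For the class $\FNN(m,L,p,M)$ with $M\ge R$ and with $L,p$ larger than a constant,
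\[
\Egen\lesssim mL_*^2\,(Lp)^{-4/d_0}+mM^2\,\frac{Lp\,(Lp+d)\ln n}{n}+\Enp .
\]
In the first case the constants also depend on $\Mcal$. In the second they depend on $d_0,k,\ell,A$ in place of $d$.
\end{theorem}

If $Lp\asymp m^{\frac{4-d_0}{4+2d_0}}n^{\frac{d_0}{4+2d_0}}$, $Lp\ge d$ and $M\lesssim\sqrt m\,R$, the first two terms are at most a constant times $(L_*^2+L_\Phi^2)\,m^{\frac{8+d_0}{2+d_0}}n^{-\frac2{2+d_0}}\ln n$. This is the rate of \cite[Theorems~3--5]{cwy}, with $\ln n$ in place of $\ln^6n$ for manifolds.

\section{Explicit examples for the conditions on the parameters}
\label{sec:examples}

These examples support Remark~\ref{rem:compare} and are not used in the proofs. The encoders and decoders are identity maps and there is no noise, so $\Enp=1/n$. Unless stated otherwise, $\Xcal=\Ycal=\Rbb$ and $\gamma$ is uniform on $[0,1]$.

\subsection{Upper bounds on the size and on $M$}\label{sec:upper}
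Let $\Phi=0$, with $L_\Phi$ fixed. Every network in the class that vanishes on the sample solves~\eqref{eq:erm}. A large enough class contains $x\mapsto M\min\{1,4n\min_i|x-u_i|\}$, whose error is at least $M^2/2$ for every $n$. At a fixed size, a hat function of height $M$ over the longest gap in the sample has error at least $M^2/(3n+3)$, which is unbounded in $M$.

\subsection{Lower bounds on the depth, the width and $\kappa$}\label{sec:lower}
The class contains only constants if $L=1$, and only monotone functions if $p=1$. In neither case can it learn $\Phi(u)=|u-\frac12|$, whatever the value of $Lp$.

Next, let $\Phi(u)=L_\Phi u$ with $L_\Phi=M=n^{-1/4}$. Take the sizes of Theorem~\ref{thm:sparse}, but with $\kappa\asymp M^2$. Every weight matrix has norm at most $\kappa\sqrt K=o(n^{-1/4})$, so every network in the class has Lipschitz constant $o(L_\Phi)$. The error is therefore at least of order $n^{-1/2}$, which exceeds $n^{-2/3}\ln^3n$.

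\subsection{Dependence on the Lipschitz constant}\label{sec:lipconst}
Let $\Xcal=\Rbb^d$, let $\gamma$ be uniform on $\{0,e_1\}$, and let $\Phi(u)=L_\Phi\langle u,e_1\rangle$. With probability $2^{-n}$ all training inputs vanish, and then the zero network solves~\eqref{eq:erm}. With this choice $\Egen\ge2^{-n-1}L_\Phi^2$. Hence, for fixed $n$, no valid bound grows more slowly than $L_\Phi^2$.

\section{Limitations and discussions}
\label{sec:discussion}

The comparison network for Theorem~\ref{thm:dense} may have very large weights and may be inaccurate away from the sample. This is harmless, because it serves only to show that the minimum in~\eqref{eq:erm} is small. It does mean that we have not reproved the uniform approximation theorem of~\cite{syz}; the point is that the generalization bound does not need it.

As in~\cite{cwy}, the term $\sigma^2$ does not decay, and the cost of solving~\eqref{eq:erm} is not addressed. Theorem~\ref{thm:structure} is a by-product and is not a literal restatement of \cite[Theorems~3--5]{cwy}. We do not express its constants through the reach and area of $\Mcal$, and Assumption~\ref{as:complexity} is imposed on the encoded operator, with the regularity of the blocks made explicit.

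\begin{thebibliography}{99}

\bibitem{ab} M.~Anthony and P.~L. Bartlett. \emph{Neural Network Learning: Theoretical Foundations}. Cambridge University Press, 1999.

\bibitem{bhlm} P.~L. Bartlett, N.~Harvey, C.~Liaw, and A.~Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{J. Mach. Learn. Res.}, 20, 2019.

\bibitem{bmm} P.~L. Bartlett, V.~Maiorov, and R.~Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Comput.}, 10, 1998.

\bibitem{bpr} S.~Basu, R.~Pollack, and M.-F. Roy. \emph{Algorithms in Real Algebraic Geometry}. Springer, second edition, 2006.

\bibitem{bjk} C.~Beck, A.~Jentzen, and B.~Kuckuck. Full error analysis for the training of deep neural networks. \emph{Infin. Dimens. Anal. Quantum Probab. Relat. Top.}, 25, 2022.

\bibitem{cwy} K.~Chen, C.~Wang, and H.~Yang. Deep operator learning lessens the curse of dimensionality for PDEs. arXiv:2301.12227, 2023.

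\bibitem{hgk} R.~Hong, H.~Ghoukasian, and A.~Kratsios. A closed-form formula for consistent Lipschitz regression on metric spaces with sparse neural network realizations. arXiv:2609.03129, 2026.

\bibitem{kirszbraun} M.~D. Kirszbraun. \"Uber die zusammenziehende und Lipschitzsche Transformationen. \emph{Fund. Math.}, 22, 1934.

\bibitem{liu} H.~Liu, H.~Yang, M.~Chen, T.~Zhao, and W.~Liao. Deep nonparametric estimation of operators between infinite dimensional spaces. arXiv:2201.00217, 2022.

\bibitem{mcshane} E.~J. McShane. Extension of range of functions. \emph{Bull. Amer. Math. Soc.}, 40, 1934.

\bibitem{nl} T.~Nagler and S.~Langer. Optimal neural network approximation of smooth compositional functions on sets with low intrinsic dimension. arXiv:2602.03539, 2026.

\bibitem{ob} W.~Ou and H.~B\"olcskei. Covering numbers for deep ReLU networks with applications to function approximation and nonparametric regression. arXiv:2410.06378, 2024.

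\bibitem{rbg} L.~R\'onyai, L.~Babai, and M.~K. Ganapathy. On the number of zero-patterns of a sequence of polynomials. \emph{J. Amer. Math. Soc.}, 14, 2001.

\bibitem{syz} Z.~Shen, H.~Yang, and S.~Zhang. Deep network approximation characterized by number of neurons. \emph{Commun. Comput. Phys.}, 28, 2020.

\bibitem{vapnik} V.~N. Vapnik. \emph{Statistical Learning Theory}. Wiley, 1998.

\bibitem{vys} G.~Vardi, G.~Yehudai, and O.~Shamir. On the optimal memorization power of ReLU neural networks. In \emph{International Conference on Learning Representations}, 2022.

\bibitem{warren} H.~E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.}, 133, 1968.

\bibitem{yy} X.~Yang and Y.~Yang. Memorization capacity of deep ReLU neural networks characterized by width and depth. arXiv:2603.09589, 2026.

\bibitem{yar17} D.~Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks}, 94, 2017.

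\bibitem{yar18} D.~Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. In \emph{Conference on Learning Theory}, 2018.

\end{thebibliography}

\newpage
\appendix
\section{Appendix}
\label{sec:appendix}

\subsection{Proofs of the main theorems}

The first two lemmas bound the test error by the training error.

\begin{lemma}\label{lem:signs}
Let $P_1,\dots,P_s$ be real polynomials of degree at most $D$ in $K$ variables. As $\theta$ ranges over $\Rbb^K$, the pattern $(\one[P_i(\theta)>0])_{i\le s}$ takes at most $(2sD+1)^K$ values.
\end{lemma}

\begin{proof}
Choose one point for each pattern. After subtracting a small positive constant from every $P_i$, these points keep their patterns and no $P_i$ vanishes at any of them. Take $\delta>0$ so small that
\[
Q(\theta)=\prod_{i=1}^sP_i(\theta)^2-\delta\sum_{j=1}^K\theta_j^{2sD+2}
\]
is positive at all the chosen points.

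For each pattern, maximize $Q$ over the closed set on which every $P_i$ has the prescribed sign or is zero. The maximum exists because $Q\to-\infty$ at infinity. It is positive, so no $P_i$ vanishes at a maximizer. The maximizer is therefore an interior point, and hence a critical point of $Q$ with the given pattern. Thus distinct patterns give distinct critical points.

On the critical set, the equation $\partial_jQ=0$ expresses $\theta_j^{2sD+1}$ as a polynomial of lower total degree. By repeated substitution, every polynomial agrees on this set with one of degree at most $2sD$ in each variable. The latter form a space of dimension $(2sD+1)^K$. Since polynomials interpolate arbitrary values on any finite set, there are at most $(2sD+1)^K$ critical points.
\end{proof}

\begin{lemma}\label{lem:test}
Let $\Fcal$ be a class of networks $\Rbb^d\to[-M,M]$ with $L$ layers, width $p$ and at most $K$ nonzero parameters, where $K\ge\max\{p,d\}$. Let $(x_i,y_i)_{i\le n}$ be independent copies of a random pair $(x,y)\in\Rbb^d\times[-M,M]$. Then
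\[
\Ebb\sup_{f\in\Fcal}\Big[\Ebb(f(x)-y)^2-\frac2n\sum_{i=1}^n(f(x_i)-y_i)^2\Big]\le108\,M^2\,\frac{KL\ln n}{n}.
\]
\end{lemma}

\begin{proof}
The loss lies in $[0,4M^2]$, so we may assume $KL\le n$. The bracket is continuous in the parameters, so we may take $\Fcal$ countable. Fix a level $t\ge0$.

\emph{Counting.} We claim that on any $2n$ pairs, the indicators $\one[(f(x)-y)^2>t]$ form at most $n^{9KL}$ patterns as $f$ varies. A network has at most $Lp(p+d)\le2n^2$ parameter positions. So there are at most $(2n^2)^K$ ways to choose the at most $K$ positions that are allowed to be nonzero. Fix one choice.

Suppose it has been specified which ReLUs of the layers before layer $l$ are active at each of the $2n$ points. The inputs to the ReLUs of layer $l$ at these points are then at most $2np$ fixed polynomials of degree at most $l$ in the parameters. Likewise, once all hidden layers are specified, the numbers $(f(x)-y)^2-t$ are $2n$ fixed polynomials of degree at most $2L$. By Lemma~\ref{lem:signs}, each of these $L$ stages has at most $(8npL+1)^K$ outcomes. The total is at most $(2n^2)^K(8n^2+1)^{KL}\le n^{9KL}$.

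\emph{Symmetrization.} Put $\chi_i=\one[(f(x_i)-y_i)^2>t]$, and define $\chi_i'$ in the same way from an independent second sample. Then
\[
\Ebb\sup_f\Big[n\,\mathbb P\big((f(x)-y)^2>t\big)-2\sum_i\chi_i\Big]\le\Ebb Z,\qquad Z=\max_f\sum_i(\chi_i'-2\chi_i).
\]
Exchange the $i$th pairs of the two samples with probability $\frac12$, independently for each $i$. This preserves the law of $Z$. Given the $2n$ pairs and one pattern on them, the factors $e^{(\chi_i'-2\chi_i)/3}$ are independent. Each has mean $1$, $e^{-1/3}$ or $\frac12(e^{1/3}+e^{-2/3})$, and all three numbers are at most $1$. Summing over the patterns gives $\Ebb e^{Z/3}\le n^{9KL}$. By Jensen's inequality, $\Ebb Z\le27KL\ln n$.

Finally, $(f(x)-y)^2=\int_0^{4M^2}\one[(f(x)-y)^2>t]\,dt$. Integrating over $t$ and dividing by $n$ proves the lemma.
\end{proof}

The next lemma reduces the operator problem to fitting a scalar Lipschitz function on a finite set. It uses Kirszbraun's theorem~\cite{kirszbraun}: \emph{a Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same Lipschitz constant.} Put
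\[
B=L_{E_\Xcal}R_\Xcal,\qquad \Lambda=\sqrt3\,L_{E_\Ycal}L_\Phi,\qquad \lambda=\Lambda L_{D_\Xcal},
\]
and note that $\|E_\Xcal u\|_2\le B$ on $\Omega_\Xcal$.

\begin{lemma}\label{lem:reduction}
Let $\FNN=\Fcal^m$, with $\Fcal$ as in Lemma~\ref{lem:test} and $M\ge R$. Suppose that for every $\lambda$-Lipschitz $h:\Rbb^d\to[-R,R]$ and every finite $X\subset E_\Xcal(\Omega_\Xcal)$, some $f\in\Fcal$ satisfies $|f-h|\le\delta$ on $X$. Then
\[
\Egen\lesssim m\delta^2+mM^2\,\frac{KL\ln n}{n}+\Enp ,
\]
with a constant depending only on $L_{E_\Ycal}$ and $L_{D_\Ycal}$.
\end{lemma}

\begin{proof}
Fix the data. Put $x_i=E_\Xcal u_i$, $y_i=E_\Ycal\Phi(u_i)$ and $\rho_i=\|\Pi_\Xcal u_i-u_i\|_\Xcal$. Let $z_i=(L_{D_\Xcal}x_i,\rho_ie_i)\in\Rbb^d\times\Rbb^n$, where $e_i$ is the $i$th basis vector. For $i\ne j$,
\[
\|y_i-y_j\|_2\le L_{E_\Ycal}L_\Phi\big(\rho_i+L_{D_\Xcal}\|x_i-x_j\|_2+\rho_j\big)\le\Lambda\|z_i-z_j\|_2 .
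\]
Extend $z_i\mapsto y_i$ to a $\Lambda$-Lipschitz map $H$ on $\Rbb^d\times\Rbb^n$. Let $h(x)$ be $H(L_{D_\Xcal}x,0)$ with each coordinate clipped to $[-R,R]$. Clipping is $1$-Lipschitz and fixes $y_i$. Hence $h$ is $\lambda$-Lipschitz and $\|h(x_i)-y_i\|_2\le\Lambda\rho_i$. Applying the hypothesis to each coordinate of $h$ gives $\Gamma\in\FNN$ with
\begin{equation}\label{eq:competitor}
\|\Gamma(x_i)-y_i\|_2\le\sqrt m\,\delta+\Lambda\rho_i,\qquad i=1,\dots,n.
\end{equation}

Write $\|\cdot\|_n$ for the root mean square over the sample. The labels $\tilde y_i=E_\Ycal v_i$ are within $L_{E_\Ycal}\sigma$ of $y_i$, and $\|\GNN-\tilde y\|_n\le\|\Gamma-\tilde y\|_n$ by~\eqref{eq:erm}. Therefore
\[
\|\GNN-y\|_n\le\|\Gamma-y\|_n+2L_{E_\Ycal}\sigma\le\sqrt m\,\delta+\Lambda\|\rho\|_n+2L_{E_\Ycal}\sigma .
\]
The network $\Gamma$ does not appear in the final bound, so its dependence on the data is irrelevant. Square this bound and take expectations. Applying Lemma~\ref{lem:test} to each coordinate, conditionally on $\Scal_1$, we obtain
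\[
\Ebb_\Scal\Ebb_u\|\GNN(E_\Xcal u)-E_\Ycal\Phi(u)\|_2^2\le6\big(m\delta^2+\Lambda^2\,\Ebb\rho_1^2+4L_{E_\Ycal}^2\sigma^2\big)+108\,mM^2\,\frac{KL\ln n}{n}.
\]
The lemma follows, since
\[
\|D_\Ycal\GNN(E_\Xcal u)-\Phi(u)\|_\Ycal\le L_{D_\Ycal}\|\GNN(E_\Xcal u)-E_\Ycal\Phi(u)\|_2+\|\Pi_\Ycal\Phi(u)-\Phi(u)\|_\Ycal .\qedhere
\]
\end{proof}

It remains to fit $h$ in each of the two architectures.

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Let $q\ge1$ be the least power of two with $q\ge(n/m^2)^{1/(2+d)}$. Since $n\ge2m$, we have $q^d\lesssim m^{\frac{2-d}{2+d}}n^{\frac d{2+d}}$ and $1+\ln q\lesssim\ln(n/m)$. The hypotheses therefore give $p\ge13dq^d$, $L\ge d\log_2q+3$ and $K\ge p+L$.

Split $[-B,B]^d$ into $q^d$ equal cubes, and let $c$ range over their centers. For $h$ as in Lemma~\ref{lem:reduction}, set
\[
f(x)=\max\Big\{-R,\ \max_c\big(h(c)-\lambda\|x-c\|_1\big)\Big\}=-R+R\max_c\Big(1+\frac{h(c)}R-\frac\lambda R\|x-c\|_1\Big)_+ .
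\]
Then $-R\le f\le h\le R$ everywhere. Taking the center nearest to $x$ gives $f\ge h-2\lambda dB/q$ on $[-B,B]^d$.

One hidden layer computes the numbers $(\pm(x_j-c_j))_+$, and a second computes the $q^d$ terms of the maximum. A binary tree of $d\log_2q$ further layers computes the maximum, using $\max\{s,t\}=s_++(t-s)_+$ for $s\ge0$. Including the output layer, this takes width $2dq^d$ and at most $(6d+1)q^d+6(q^d-1)+3\le13dq^d$ nonzero parameters. Each unused layer carries the nonnegative maximum at the cost of one more parameter. All parameters are bounded by $\max\{2,B,\lambda/R,R\}$, which is at most $\kappa$ because $\lambda/R=\sqrt3L_{D_\Xcal}/R_\Xcal$ and $R\le M$.

So Lemma~\ref{lem:reduction} applies with $\delta=2\lambda dB/q$. Both $m\delta^2$ and $mM^2p/n$ are $\lesssim L_\Phi^2m^{\frac{6+d}{2+d}}n^{-\frac2{2+d}}$, and $KL\lesssim p\ln^2(n/m)$. This gives the estimate.
\end{proof}

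For fully connected networks we use the finiteness of $X$.

\begin{lemma}\label{lem:fit}
Let $L\ge8$, $p\ge20d$ and $\lambda,B,M>0$. If $h:\Rbb^d\to[-M,M]$ is $\lambda$-Lipschitz and $X\subset[-B,B]^d$ is finite, then some $f\in\FNN(1,L,p,M)$ satisfies
\[
|f-h|\le C\sqrt d\,\lambda B\,(Lp)^{-2/d}\quad\text{on }X,
\]
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
Put $a=\lfloor p/(10d)\rfloor\ge2$ and $b=\lfloor L/8\rfloor\ge1$. Let $q\ge1$ be the largest integer with $2q^d\le(ab)^2$. Since $ab\ge Lp/(320d)$, we have $1/q\le C(Lp)^{-2/d}$. Replace $x$ by $(x+B)/(3B)$ in each coordinate and divide $h$ by $3\sqrt d\lambda B$. Then $X\subset[0,1)^d$ and $h$ is $1$-Lipschitz for the maximum norm. It suffices to reach the error $4/q$ in these units.

\emph{Switches.} A switch is a unit that computes $\alpha\,\one[\tau\ge0]$, where $\alpha$ and $\tau$ are affine functions of the previous layer. On any finite set of pairs $(\alpha,\tau)$,
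\[
\alpha\,\one[\tau\ge0]=\big(\alpha+N(\tau+\eta)\big)_+-\big(N(\tau+\eta)\big)_+ ,
\]
provided that $\eta>0$ is so small that every negative $\tau$ is at most $-2\eta$, and that $N\eta\ge\max|\alpha|$. So on $X$, a network of switches equals a ReLU network of the same depth and twice the width. A switch with $\tau=0$ carries a number to the next layer. Consequently, a sum of $ab$ switches whose arguments are affine in some carried numbers can be computed in $b$ layers, with $a$ new terms and a running total in each layer.

\emph{One bit per cell.} For $k\in\{0,\dots,q-1\}^d$, put $J(k)=k_1+2\sum_{i\ge2}q^{i-1}k_i$. Then $|J(k)-J(k')|\ge\|k-k'\|_\infty$. Indeed, equality holds if $k$ and $k'$ differ only in the first coordinate, and otherwise the left side is at least $2q-(q-1)$. It follows that the $1$-Lipschitz function
\[
\varphi(j)=\min_k\big(q\,h(k/q)+|j-J(k)|\big),\qquad j\in\mathbb Z,
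\]
satisfies $\varphi(J(k))=q\,h(k/q)$. The integers $z(j)=\lfloor(\varphi(j)+j)/2\rfloor$ have increments $z(j)-z(j-1)\in\{0,1\}$. For $x\in X$, define
\[
\xi=qx_1+2\sum_{i\ge2}q^{i-1}\lfloor qx_i\rfloor\in[0,(ab)^2),\qquad f(x)=\frac{2z(\lfloor\xi\rfloor)-\xi}{q}.
\]
With $k=\lfloor qx\rfloor$, we have $\lfloor\xi\rfloor=J(k)$. So $|f(x)-h(k/q)|\le3/q$, and hence $|f(x)-h(x)|\le4/q$.

\emph{The program.} Write $\xi=abs+bt+r$, with integers $0\le s<ab$ and $0\le t<a$ and a real number $r\in[0,b)$. Put $j=abs+bt$. The following switch network computes $f$, carrying each number for as long as it is needed.
\begin{enumerate}
\item ($b$ layers.) Compute $\xi$ from $\lfloor qx_i\rfloor=\sum_{l=1}^{ab}\one[qx_i\ge l]$. These floors occur only when $d\ge2$, and then $q\le ab$.
\item ($b$ layers.) Compute $s=\sum_{l=1}^{ab}\one[\xi\ge abl]$.
\item (One layer.) Compute $\chi_i=\one[\xi-abs\ge bi]=\one[t\ge i]$ for $0\le i<a$. Every function of $t$ is a linear combination of the $\chi_i$. In particular, $r$ is affine in $\xi$, $s$ and the $\chi_i$.
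\item ($b$ layers.) By Step 3, every function $T(s,t)$ is a sum of $ab$ switches:
\[
T(s,t)=\sum_{l=0}^{ab-1}\big(T(l,t)-T(l-1,t)\big)\one[s\ge l],\qquad T(-1,t)\coloneqq0 .
\]
Compute in this way the two numbers $\zeta=z(j)$ and $w=\sum_{l=1}^b2^{-l}\big(z(j+l)-z(j+l-1)\big)$.
\item ($2b$ layers.) For $l=1,\dots,b$, set
\[
\beta\leftarrow\one[2w\ge1],\qquad w\leftarrow2w-\beta,\qquad\zeta\leftarrow\zeta+\beta\,\one[r\ge l].
\]
In round $l$, the bit $\beta$ equals $z(j+l)-z(j+l-1)$. At the end $\zeta=z(j+\lfloor r\rfloor)=z(\lfloor\xi\rfloor)$, so $f=(2\zeta-\xi)/q$.
\end{enumerate}
Including the carried numbers, the five steps use at most $(d-1)a+d+1$, $a+2$, $a+2$, $3a+4$ and $5$ switches per layer. Each count is at most $5da$. The ReLU network thus has width at most $10da\le p$ and $5b+1$ hidden layers.

Undo the rescaling and append the layer $y\mapsto(y+M)_+-(y-M)_+-M$. It enforces the bound $M$ everywhere and does not increase the error. The network now has $5b+3\le L$ layers, and the identity $y=y_+-(-y)_+$ fills the remaining ones.
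\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dense}]
Since $p\ge d$, each scalar network has at most $K=2Lp^2$ parameters. By Lemma~\ref{lem:fit}, Lemma~\ref{lem:reduction} applies with $\delta\lesssim L_\Phi(Lp)^{-2/d}$. This is~\eqref{eq:allsizes}.

Now let $(Lp)^2\asymp m^{\frac{4-d}{2+d}}n^{\frac d{2+d}}$ and $M^2\lesssim mL_\Phi^2$. The second term of~\eqref{eq:allsizes} is then $\lesssim L_\Phi^2m^{\frac{8+d}{2+d}}n^{-\frac2{2+d}}\ln n$. Since $(Lp)^2\gtrsim(n/m)^{\frac d{2+d}}$, the first term is $\lesssim L_\Phi^2m^{\frac{4+d}{2+d}}n^{-\frac2{2+d}}$. This proves~\eqref{eq:rate}.
\end{proof}

\subsection{Proof of the estimate for structured data and operators}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Each scalar network has at most $K=2Lp^2+dp$ parameters. By the proof of Lemma~\ref{lem:reduction}, it suffices to obtain~\eqref{eq:competitor} with $\delta\lesssim L_*(Lp)^{-2/d_0}$.

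\emph{Low dimension.} Each point of $\Mcal$ has a neighborhood in $\Mcal$ on which the orthogonal projection to its tangent space, identified with $\Rbb^{d_0}$, shrinks distances by a factor of at most $2$. By compactness, $\Mcal$ is covered by disjoint half-open cubes $Q_1,\dots,Q_N$ such that each $\Mcal\cap Q_j$ lies in one of these neighborhoods. Call the corresponding projection $P_j$, and put $\psi(x)=P_jx+3jBe_1$ for $x\in Q_j$. Then
\[
\|x-x'\|_2\le2\|\psi(x)-\psi(x')\|_2\qquad\text{for }x,x'\in E_\Xcal(\Omega_\Xcal).
\]
Within one cube, this holds by the choice of $P_j$. For different cubes, it holds because $\|\psi(x)-\psi(x')\|_2\ge B$ and $\|x-x'\|_2\le2B$.

Two layers of switches of fixed width compute $\psi$. The first carries $x$ and tests the faces of the cubes. The second multiplies $P_jx+3jBe_1$ by the indicator that all tests for $Q_j$ hold. For $h$ and $X$ as in Lemma~\ref{lem:reduction}, the function $h\circ\psi^{-1}$ is $2\lambda$-Lipschitz on $\psi(X)$, which lies in the ball of radius $(3N+1)B$. Extend it to $\Rbb^{d_0}$, clip it to $[-R,R]$, and apply Lemma~\ref{lem:fit} in dimension $d_0$ with $L-2$ layers. Composing with $\psi$ verifies the hypothesis of Lemma~\ref{lem:reduction}.

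\emph{Low complexity.} Fix an output coordinate. Clipping its last block to $[-R,R]$ changes nothing on $\Omega_\Xcal$. Replace the blocks by networks in the order $G^1,\dots,G^k$. For each function $g$, apply Lemma~\ref{lem:fit} in dimension $d_0$, with $\lfloor L/k\rfloor$ layers and width $\lfloor p/\ell\rfloor$, on the finite set of arguments that the preceding networks produce from the sample. These arguments have norm at most $\max\{B,\sqrt\ell A\}$, and the matrices $V^\top$ are absorbed into the affine maps. The largest error $\delta_i$ on the sample after $i$ blocks satisfies $\delta_0=0$ and
\[
\delta_i\le\mu\,\delta_{i-1}+C\mu\,(Lp)^{-2/d_0}.
\]
Hence $\delta_k\lesssim L_*(Lp)^{-2/d_0}$, which gives~\eqref{eq:competitor} directly.
\end{proof}

\end{document}
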